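\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\B{\mathbf B}
\def\rk{\operatorname{rank}}

\title{Coalescence and collapse of beta-Jacobi processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We drive the beta-Jacobi system of $n\ge2$ particles in $[0,1]$ from all initial conditions with one Brownian motion, and ask whether the solutions meet. For $\beta>0$ and $p,q>n-1$, we show that they all merge in finite time if and only if
\[\beta\min_{0\le k\le n}\big[k(p-n+k)+(n-k)(q-k)\big]<2.\]
Otherwise two given distinct solutions almost surely never meet, except possibly when $n=2$, $p=q=1+1/\beta$ and the initial conditions are not ordered. We also compute the rank of the derivative of the flow at a given time and interior point. Finally, we show that the flow collapses any absolutely continuous measure in finite time to an explicit Hausdorff dimension, and never below it.
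\end{abstract}

\section{Introduction}

Throughout the paper, $n\ge2$, $\beta>0$, $p,q>n-1$, and $\B=(B^1,\dots,B^n)$ is a standard Brownian motion. We consider the beta-Jacobi system
\begin{equation}\label{J}\tag{J(p,q)}
d\lambda^i_t=\sigma(\lambda^i_t)\,dB^i_t+\beta\Big[p-(p+q)\lambda^i_t+\sum_{j\ne i}K(\lambda^i_t,\lambda^j_t)\Big]dt,\qquad 1\le i\le n,
\end{equation}
where
\[\sigma(u)=2\sqrt{u(1-u)},\qquad K(u,v)=\frac{u(1-v)+v(1-u)}{u-v}.\]
The state space is the simplex $S=\{0\le x^1\le\dots\le x^n\le1\}$, with interior $D$. A solution is a continuous adapted $S$-valued process $\Lambda=(\lambda^1,\dots,\lambda^n)$ satisfying \eqref{J}, whose coordinates are distinct at almost every time and whose interaction terms are locally integrable in time.

Kahn \cite{K} constructed strong solutions for $\beta<1$ until two particles are together at $0$ or at $1$. He also proved that the expected distance between two solutions driven by the same Brownian motion decays exponentially. We ask whether this distance actually reaches zero. More generally, we ask how many of the $n$ dimensions of the initial condition survive.

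For one particle, two solutions merge when the upper one hits $0$ or the lower one hits $1$. The direct analogue for $n$ particles is that all particles of the upper solution gather at $0$, or all particles of the lower one at $1$. This does not give the right threshold. It is enough that $k$ particles of the upper solution are at $0$ while the other $n-k$ particles of the lower solution are at $1$, and this is often easier.

The main difficulty is to show that nothing else makes solutions merge. The contraction rate of the flow is infinite at a collision, so each collision erases a direction. There are infinitely many collisions, and different collisions erase different directions. We prove that these losses do not add up. Only particles that collide at the same instant count.

Theorem \ref{thm:coal} gives the threshold for coalescence and shows that, outside one exceptional case, two given solutions can meet only at a vertex of $S$. Theorem \ref{thm:rank} identifies the rank of the derivative of the flow at an interior point with the smallest dimension of a face visited by the trajectory. Theorem \ref{thm:dim} gives the Hausdorff dimension to which the flow collapses. These theorems are stated in Section 2, after the background below. Section 3 constructs the flow and describes it near a face. The proofs occupy Sections 4 and 5, and Section 6 lists the results that we quote.

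\paragraph{Link with the theory of collisions.}
Solutions to \eqref{J} were constructed in various ranges of parameters by Demni \cite{D}, Graczyk and Ma{\l}ecki \cite{GM} and Kahn \cite{K}. For the related beta-Wishart system, the solution of Jourdain and Kahn \cite{JK} was continued through multiple collisions at zero by Ma{\l}ecki \cite{M}; see also \cite{LMS}. Multiple collisions are studied by comparison with Bessel processes in \cite{CL2,JK,K}, and by symmetric polynomials in \cite{AHM}. We need global solutions, and we need to know which faces a single solution avoids. These are tools here, and we do not present them as the contribution of the paper. We prove them for completeness, using Bessel comparisons and local time arguments of the kind found in \cite{CL1,M}.

\paragraph{Link with reflected flows.}
For two reflected Brownian motions driven by the same noise, Cranston and Le Jan \cite{CLJ} proved noncoalescence in a class of smooth convex planar domains. Burdzy and Chen \cite{BC} proved that the distance tends to zero in polygons. Lipshutz and Ramanan \cite{LR} describe the derivative of a reflected diffusion in a polyhedron. The closest precedent for Theorems \ref{thm:rank} and \ref{thm:dim} is the work of Pilipenko \cite{P} on reflected flows in a half-space. There the image of an absolutely continuous measure splits into an absolutely continuous part and a part of codimension one, which is studied through the rank of the derivative. In our setting the drift is singular, and faces of any codimension can be reached.

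\paragraph{Link with other works.}
Convergence to equilibrium of \eqref{J} is studied in \cite{CA}. One-dimensional squared Bessel and Jacobi flows driven by a space-time white noise, which is a different coupling, are studied in \cite{AWY,Y}. We know of no earlier result on finite-time coalescence, or on the rank of the flow, for \eqref{J} with $n\ge2$.

\section{Results}

We write $x\le y$ for the coordinatewise order, $|x|=\sum_i|x^i|$, and $\dim$ for Hausdorff dimension. A map $f$ on $S$ is right-continuous if $f(y)\to f(x)$ when $y\to x$ with $y\ge x$. The filtration is the usual one of $\B$, enlarged when needed by an independent initial condition. We first fix a version of the flow.

\begin{proposition}\label{prop:flow}
For every $x\in S$, \eqref{J} has a pathwise unique global strong solution $(\Lambda_t(x))_{t\ge0}$ started from $x$. Almost surely it lies in $D$ for almost every $t$. There is a jointly measurable version such that all the maps $\Lambda_t:S\to S$ are order-preserving and right-continuous.

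If $\tau$ is a finite stopping time, let $\Lambda_{\tau,\tau+t}$ be the same map built from $\B_{\tau+\cdot}-\B_\tau$. Then almost surely $\Lambda_{\tau+t}=\Lambda_{\tau,\tau+t}\circ\Lambda_\tau$ on $S$ for all $t\ge0$.
\end{proposition}

Let $z\in S$ have $k$ coordinates equal to $0$ and $l$ coordinates equal to $1$. Group the other indices into \emph{clusters} $I$, according to the value of $z^i$, and let $N(z)$ be the number of clusters. The smallest closed face $F_z$ of $S$ containing $z$ has dimension $N(z)$. Set
\[\delta(z)=\beta k(p-n+k)+\beta l(q-n+l)+\sum_I(|I|-1)\Big(1+\frac{\beta|I|}2\Big).\]
The vertices of $S$ are the points $v_k=(0,\dots,0,1,\dots,1)$ with $k$ zeros, $0\le k\le n$. Some vertex satisfies $\delta(v_k)<2$ exactly when $\beta<\beta_c$, where
\[\beta_c=\frac{2}{\min_{0\le k\le n}\big[k(p-n+k)+(n-k)(q-k)\big]}.\]
We single out the following case, in which $\beta=\beta_c$:
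\begin{equation}\label{E}\tag{E}
n=2\quad\text{and}\quad p=q=1+1/\beta .
\end{equation}

\begin{theorem}[Coalescence]\label{thm:coal}\
\begin{enumerate}
\item[(i)] If $\beta<\beta_c$, there is a stopping time $T$, with $\E e^{cT}<\infty$ for some $c>0$, such that almost surely the map $\Lambda_t$ is constant on $S$ for all $t\ge T$.
\item[(ii)] Let $x\ne y$ in $S$. In case \eqref{E}, assume also that $x\le y$. Almost surely, if
\[T_{x,y}=\inf\{t\ge0:\Lambda_t(x)=\Lambda_t(y)\}\]
is finite, then $\Lambda_{T_{x,y}}(x)$ is a vertex $v_k$ with $\delta(v_k)<2$. In particular, $T_{x,y}=\infty$ almost surely if $\beta\ge\beta_c$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=q=n$ we get $\beta_c=2/\lceil n^2/2\rceil$, whereas all particles can gather at one edge only if $\beta<2/n^2$. Part (i) is also the property needed for coupling from the past \cite{PW}. With a two-sided Brownian motion and $\beta<\beta_c$, the map $\Lambda_{-t,0}$ is constant for all large integers $t$, and its value is an exact sample of the beta-Jacobi ensemble.
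\end{remark}

\begin{remark}\label{rem:E}
The exception in (ii) cannot be dropped. In case \eqref{E} with $\beta<1$, some unordered pairs meet with positive probability, at a point that is not a vertex. This is checked in Section 4.
\end{remark}

The next two theorems describe what is lost when the solutions do not all merge. They include case \eqref{E}.

\begin{theorem}[Rank of the flow]\label{thm:rank}
Let $x\in D$ and $t>0$. Almost surely, $\Lambda_t$ is differentiable at $x$ and
\[\rk\nabla\Lambda_t(x)=\min_{0\le s\le t}N(\Lambda_s(x)).\]
\end{theorem}

Let $d_*=\min\{N(z):z\in S,\ \delta(z)<2\}$. A cluster of two particles contributes more than $1$ to $\delta$, and a larger cluster contributes more than $2$. Hence $n-d_*$ is the largest value of $k+l+\varepsilon$ over integers $k,l\ge0$ and $\varepsilon\in\{0,1\}$ such that
\[k+l+2\varepsilon\le n,\qquad \beta k(p-n+k)+\beta l(q-n+l)+\varepsilon(1+\beta)<2.\]

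\begin{theorem}[Collapse]\label{thm:dim}
There is a stopping time $T$, with $\E e^{cT}<\infty$ for some $c>0$, such that almost surely $\Lambda_T(S)$ lies in a face of dimension $d_*$. Let $\mu$ be an absolutely continuous probability measure on $S$, and let $\mu_t=\mu\circ\Lambda_t^{-1}$. Then almost surely:
\begin{enumerate}
\item[(i)] for all $t\ge0$, $\mu_t$ gives no mass to Borel sets of dimension less than $d_*$;
\item[(ii)] for all $t\ge T$, $\mu_t$ is carried by a Borel set of dimension $d_*$.
\end{enumerate}
In particular, $\min_{t\ge0}\dim\Lambda_t(S)=d_*$ almost surely.
\end{theorem}

For example, if $n=p=q=3$, then $d_*$ equals $0$, $1$, $2$, $3$ for $\beta$ in $(0,\frac25)$, $[\frac25,1)$, $[1,2)$, $[2,\infty)$ respectively.

All three theorems use the next proposition. For $O\subset S$ relatively open and $F\subset S$ closed, put
\[\tau(O,F)=\inf\{t\ge0:\Lambda_t(O)\subset F\}.\]
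Part (i) is the version for all faces of \cite[Proposition 2.5]{K}. Parts (ii) and (iii) say that the remaining faces are hit by whole open sets of solutions at the same instant.

\begin{proposition}\label{prop:faces}\
\begin{enumerate}
\item[(i)] For every $x\in S$, almost surely $\delta(\Lambda_t(x))<2$ for all $t>0$.
\item[(ii)] If $\delta(z)<2$, then almost surely $\tau(O,F_z)\to0$ as the neighbourhood $O$ shrinks to $z$.
\item[(iii)] If $\delta(z)<2$, then $\tau(S,F_z)$ has a finite exponential moment.
\end{enumerate}
\end{proposition}

\section{Properties of the solutions}

Set $\gamma=\beta(p+q)$. The first lemma is a one-sided form of \cite[Lemma 3.1]{K}, whose argument goes back to \cite{GM}. The rate is stated there as $2\gamma$. Summing the equations of two ordered solutions shows that the exact rate is $\gamma$.

\begin{lemma}\label{lem:comp}
Let $\Lambda,\tilde\Lambda$ be solutions driven by $\B$. Then $e^{\gamma t}\sum_i(\lambda^i_t-\tilde\lambda^i_t)^+$ is a supermartingale. Hence solutions are pathwise unique, their order is preserved, and for $t,u>0$,
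\begin{equation}\label{contr}
\E|\Lambda_t-\tilde\Lambda_t|\le e^{-\gamma t}\,\E|\Lambda_0-\tilde\Lambda_0|,\qquad
\P\Big(\sup_{s\ge0}|\Lambda_s-\tilde\Lambda_s|\ge u\Big)\le\frac{\E|\Lambda_0-\tilde\Lambda_0|}{u}.
\end{equation}
\end{lemma}

\begin{proof}
Since $(\sigma(u)-\sigma(v))^2\le4|u-v|$, Lemma \ref{A:lt} applies to $\lambda^i-\tilde\lambda^i$. Let $P=\{i:\lambda^i_t>\tilde\lambda^i_t\}$. By antisymmetry of $K$, the drift of $\sum_i(\lambda^i-\tilde\lambda^i)^+$ is
\[-\gamma\sum_i(\lambda^i_t-\tilde\lambda^i_t)^++\beta\sum_{i\in P,\ j\notin P}\big[K(\lambda^i_t,\lambda^j_t)-K(\tilde\lambda^i_t,\tilde\lambda^j_t)\big].\]
On each side of the diagonal we have
\[\partial_uK=-\frac{2v(1-v)}{(u-v)^2}\le0,\qquad \partial_vK=\frac{2u(1-u)}{(u-v)^2}\ge0,\]
so every bracket is nonpositive. The martingale part has bounded integrands. Exchanging the two solutions and using the maximal inequality gives \eqref{contr}.
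\end{proof}

For $x\in S$ and $m\ge1$, let $Q_m(x)=\{y\in S:\max_i|y^i-x^i|<2^{-m}\}$. Let $x_m^-$ and $x_m^+$ be the dyadic points of $S$ with coordinates $2^{-m}(\lfloor2^mx^i\rfloor-1)$ and $2^{-m}(\lfloor2^mx^i\rfloor+2)$, truncated to $[0,1]$. Then $x_m^-\uparrow x$, $x_m^+\downarrow x$ and $|x_m^+-x_m^-|\le3n2^{-m}$. Moreover $x_m^-\le y\le x_m^+$ for all $y\in Q_m(x)$.

\begin{proof}[Proof of Proposition \ref{prop:flow}]
\emph{Existence.} By Theorem \ref{A:stat} and Fubini's theorem, there is a strong solution from almost every point. Given $x\in S$, choose such points at distance at most $4^{-m}$ from $x$. By \eqref{contr} and the Borel--Cantelli lemma, the corresponding solutions converge almost surely, uniformly in time, to a continuous adapted process $\Lambda$. Put $\Sigma^k=\lambda^1+\dots+\lambda^k$, and define $A^k$ by $A^k_0=0$ and
\[d\Sigma^k_t=\sum_{i\le k}\sigma(\lambda^i_t)\,dB^i_t+(\beta kp-\gamma\Sigma^k_t)\,dt-dA^k_t .\]
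For a solution, $A^0=A^n=0$ and
\begin{equation}\label{Ak}
dA^k_t=\beta\sum_{i\le k<j}K(\lambda^j_t,\lambda^i_t)\,dt .
\end{equation}
Pass to the limit. We find that $A^0=A^n=0$ and that each $A^k$ is continuous and nondecreasing. Also, \eqref{Ak} holds on the open set of times where $G^k=\lambda^{k+1}-\lambda^k$ is positive. It remains to show that $\{G^k=0\}$ is null for both $dt$ and $dA^k$.

We have $d\langle\Sigma^k\rangle\le4\Sigma^kdt$, so Lemma \ref{A:lt} gives $\1_{\{\Sigma^k=0\}}(\beta kp\,dt-dA^k)=0$. Use the convention $\lambda^{n+1}=1$. Since $K(v,0)=1$, the measure $\beta k(p-n+k)\,dt$ vanishes on $\{\Sigma^k=0<\lambda^{k+1}\}$. As $p-n+k>0$ for $k\ge1$, we get $\lambda^1_t>0$ for almost every $t$. Symmetrically, $\lambda^n_t<1$ for almost every $t$.

Next, $u(1-u)+v(1-v)\le u(1-v)+v(1-u)$. Hence on $\{G^k>0\}$,
\[\frac{d\langle G^k\rangle}{G^k}\le4K(\lambda^{k+1},\lambda^k)\,dt\le\frac4\beta\,dA^k.\]
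By Lemma \ref{A:lt}, $\1_{\{G^k=0\}}dG^k=0$. The martingale part of this identity gives $\1_{\{G^k=0\}}\sigma(\lambda^k)^2dt=0$. So $\Lambda_t\in D$ for almost every $t$. The finite variation part gives
\[\1_{\{G^k=0\}}(2\,dA^k-dA^{k-1}-dA^{k+1})=0.\]
Let $\nu_k=\1_{\{G^k=0\}}dA^k$, which is the singular part of $dA^k$, and let $\nu_0=\nu_n=0$. Then $2\nu_k\le\nu_{k-1}+\nu_{k+1}$. Thus $k\mapsto\nu_k([0,t])$ is convex, nonnegative, and zero at both ends. It vanishes, and $\Lambda$ is a solution.

\emph{The version.} Almost surely, the solutions from dyadic points are ordered like their starting points at all times. Define $\Lambda_t(x)$ as the decreasing limit of the solutions started from $x_m^+$. By \eqref{contr}, this is a version of the solution for each $x$. It is measurable and order-preserving. It is right-continuous because $y_m^+=x_m^+$ when $y\ge x$ is close enough to $x$.

Substituting an initial condition independent of the driving Brownian motion gives a solution. So the flow identity holds at dyadic points by uniqueness. Both of its sides are right-continuous, so it holds on $S$.
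\end{proof}

By right-continuity, the condition $\Lambda_t(O)\subset F$ can be tested on dyadic points. Thus $\tau(O,F)$ is a stopping time, and the infimum is attained when it is finite.

Call $x$ \emph{regular}, for a given realization of $\B$, if
\begin{equation}\label{reg}
\sup_{t\ge0}|\Lambda_t(x_m^+)-\Lambda_t(x_m^-)|\le m^22^{-m}\quad\text{for all large }m.
\end{equation}
The left side bounds the diameter of every $\Lambda_t(Q_m(x))$. By \eqref{contr} and the Borel--Cantelli lemma, each given point is almost surely regular.

We now pass to the angles $\phi^i=\arcsin\sqrt{\lambda^i}$, as in \cite{D,K}. While $0<\lambda^i<1$, It\^o's formula gives $d\phi^i=dB^i+b^i(\phi)\,dt$, with
\begin{align}
b^i(\phi)&=g(\phi^i)+\frac\beta2\sum_{j\ne i}\big[\cot(\phi^i+\phi^j)+\cot(\phi^i-\phi^j)\big],\label{b}\\
g(\theta)&=\frac{\beta(p-n+1)-1}2\cot\theta-\frac{\beta(q-n+1)-1}2\tan\theta .\notag
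\end{align}
The bracket in \eqref{b} equals $\sin(2\phi^i)/(\lambda^i-\lambda^j)$.

Fix $z\in S$, with $k$, $l$ and clusters $I$ as in Section 2. Let $3\eta$ be the smallest distance between two distinct elements of $\{0,z^1,\dots,z^n,1\}$, and set $U_z=\{x\in S:\max_i|x^i-z^i|<\eta\}$. For $x\in U_z$ with angles $\phi^i$, define
\[R^-=\sum_{i\le k}x^i,\qquad R^+=\sum_{i>n-l}(1-x^i),\qquad \Pi_I=\sum_{i\in I}\phi^i,\qquad Y_I=\sum_{i\in I}(\phi^i-\bar\phi_I)^2,\]
where $\bar\phi_I=\Pi_I/|I|$. The function $R=R^-+R^++\sum_IY_I$ vanishes exactly on $F_z$. In what follows, $c$, $C$ and the constants in $O(\cdot)$ depend only on $z$ and the parameters.

\begin{lemma}\label{lem:loc}
The following hold while a solution stays in $U_z$.
\begin{enumerate}
\item[(a)] The drift of $R^-$ is a Lipschitz function of the position, equal to $\beta k(p-n+k)+O(R^-)$. Its martingale part is driven by $B^1,\dots,B^k$ and has bracket $(4R^-+O((R^-)^2))\,dt$. The same holds for $R^+$, with $q$, $l$ and the last $l$ Brownian motions.
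\item[(b)] $dY_I=2\sum_{i\in I}(\phi^i-\bar\phi_I)\,dB^i+\big[(|I|-1)(1+\beta|I|/2)+O(Y_I)\big]dt$.
\item[(c)] $d\Pi_I=\sum_{i\in I}dB^i+f_I(\Lambda_t)\,dt$, where $f_I$ is smooth with bounded gradient on $U_z$, and $\partial_jf_I\ge c>0$ for $j\notin I$.
\end{enumerate}
In particular, $R$ has drift $\delta(z)+O(R)$ and bracket $(4R+O(R^2))\,dt$.
\end{lemma}

\begin{proof}
In $R^-$, the interactions among the first $k$ particles cancel. The others are smooth on $U_z$, and $K(u,v)=-1+2u(1-v)/(u-v)$. This gives (a), the case of $R^+$ being symmetric.

For $i\in I$, write
\[b^i=\frac\beta2\sum_{j\in I\setminus\{i\}}\frac1{\phi^i-\phi^j}+H(\phi^i,x),\]
where
\begin{align*}
H(\theta,x)=g(\theta)-\frac\beta2\cot2\theta&+\frac\beta2\sum_{j\in I}\Big[\cot(\theta+\phi^j)+\cot(\theta-\phi^j)-\frac1{\theta-\phi^j}\Big]\\
&+\frac\beta2\sum_{j\notin I}\frac{\sin2\theta}{\sin^2\theta-x^j}.
\end{align*}
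The function $H$ does not depend on $i\in I$, and it is smooth with bounded derivatives on the relevant range. In the drift of $Y_I$, the It\^o term contributes $|I|-1$ and the singular terms contribute $\beta|I|(|I|-1)/2$. The remainder is
\[2\sum_{i\in I}(\phi^i-\bar\phi_I)\big(H(\phi^i,x)-H(\bar\phi_I,x)\big)=O(Y_I).\]
This proves (b). In $\Pi_I$ the singular terms cancel, so $f_I=\sum_{i\in I}H(\phi^i,x)$. For $j\notin I$ we get $\partial_jf_I=\frac\beta2\sum_{i\in I}\sin(2\phi^i)/(x^i-x^j)^2$, which proves (c).
\end{proof}

Each open face of $S$ is covered by countably many sets $U_z$ with $z$ in that face. So we may also use Lemma \ref{lem:loc} pathwise near a random point.

Finally, the flow is smooth as long as there is no collision. Fix $x\in D$ and $t>0$, and work on the event that $\Lambda_s(x)\in D$ for all $s\le t$. The angular equation has additive noise and a smooth drift in $D$, so it defines pathwise a smooth flow near $x$. This flow agrees with $\Lambda_t$ at dyadic points, hence near $x$ by right-continuity. Therefore $\Lambda_t$ is a local diffeomorphism at $x$. Its derivative $V_t$ in angular coordinates solves
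\begin{equation}\label{V}
\dot V_s=\nabla b(\phi_s)V_s,\qquad V_0=\mathrm{Id}.
\end{equation}
For $i\ne j$ we have $\partial_jb^i=\frac\beta2[\sin^{-2}(\phi^i-\phi^j)-\sin^{-2}(\phi^i+\phi^j)]>0$. Hence all entries of $V_t$, and of $\nabla\Lambda_t(x)$, are positive.

\section{Proof of Theorem \ref{thm:coal}}

We first prove Proposition \ref{prop:faces}, which contains part (i) of the theorem.

\begin{proof}[Proof of Proposition \ref{prop:faces}]
(i) Let $\delta(z)\ge2$. Let $s$ be rational, and suppose that $\Lambda_s(x)\in D\cap U_z$, so that $R>0$ at time $s$. Until the solution leaves $U_z$ or $R$ vanishes, Lemma \ref{lem:loc} shows that $\log R$ has drift
\[\frac{\delta(z)-2}R+O(1)\ge-C.\]
So $-\log R-Ct$ is a local supermartingale, bounded below on bounded time intervals. It cannot tend to $+\infty$ in finite time. Thus $R$ does not vanish before the exit from $U_z$.

The times spent in $D$ form a dense open set. Hence any visit at a positive time to an open face with $\delta\ge2$ would contradict the above for one of countably many pairs $(z,s)$.

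(ii) The case $z\in D$ is trivial. Otherwise, since $\delta(z)<2$, all clusters are singletons except at most one pair $I=\{i,i+1\}$. We bound $R$ for all solutions started in $Q_m(z)$ by a single process.

Take $m_0$ with $z^\pm_{m_0}\in U_z$, and let $\rho$ be the first time one of the solutions $\Lambda(z^\pm_{m_0})$ leaves $U_z$. By monotonicity, all solutions started between these points stay in $U_z$ before $\rho$.

Suppose the pair $I$ is present. Then $Y_I=(\phi^{i+1}-\phi^i)^2/2$, and Lemma \ref{lem:loc}(b) reads
\[dY_I=2\sqrt{Y_I}\,dW+(1+\beta+O(Y_I))\,dt,\qquad W=\frac{B^{i+1}-B^i}{\sqrt2}.\]
The Brownian motion $W$ is the same for all solutions. For $m\ge m_0$, let $\bar Y^m$ solve
\[d\bar Y^m=2\sqrt{\bar Y^m}\,dW+(1+\beta+C\bar Y^m)\,dt,\qquad \bar Y^m_0=\sup_{Q_m(z)}Y_I,\]
with $C$ at least the constant in $O(Y_I)$. If there is no pair, set $\bar Y^m=0$. Define
\[\bar R^m_t=R^-(\Lambda_t(z^+_m))+R^+(\Lambda_t(z^-_m))+\bar Y^m_t .\]
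By monotonicity and Theorem \ref{A:comp}, we have $R(\Lambda_t(y))\le\bar R^m_t$ for $t<\rho$ and all dyadic $y\in Q_m(z)$. For the same reasons, $\bar R^m$ is nonincreasing in $m$. Also $\bar R^m_0\to0$.

The three terms of $\bar R^m$ are driven by disjoint sets of Brownian motions. So, before $\rho$, the process $\bar R^m$ has drift $\delta(z)+O(\bar R^m)$ and bracket $(4\bar R^m+O((\bar R^m)^2))\,dt$, uniformly in $m$. Fix $0<\theta<1-\delta(z)/2$. There is $r_0>0$ such that, when $0<\bar R^m\le r_0$, the drift of $(\bar R^m)^\theta$ satisfies
\[\theta(\bar R^m)^{\theta-1}\big(\delta(z)-2+2\theta+O(\bar R^m)\big)\le-1 .\]
Choose $m_1\ge m_0$ with $\bar R^{m_1}_0<r_0$, and let $\rho'=\rho\wedge\inf\{t:\bar R^{m_1}_t\ge r_0\}$. Then $\rho'>0$ almost surely. Let $\zeta_m$ be the first zero of $\bar R^m$. For $m\ge m_1$, optional stopping gives
\[\E[\zeta_m\wedge\rho']\le(\bar R^m_0)^\theta\longrightarrow0 .\]
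Since $\rho'$ does not depend on $m$, we obtain $\P(\zeta_m<\rho'\wedge\epsilon)\to1$ for every $\epsilon>0$. On this event, $\Lambda_{\zeta_m}(Q_m(z))\subset F_z$. So $\tau(Q_m(z),F_z)\to0$ in probability, and almost surely because it is monotone in $m$.

(iii) By (ii), fix $m$ with $\P(\tau(Q_m(z),F_z)\le1)\ge\frac12$. Every $\Lambda_t(y)$ lies between $\Lambda_t(v_n)$ and $\Lambda_t(v_0)$, and so does the stationary solution of Theorem \ref{A:stat}. By \eqref{contr},
\[\P\big(\Lambda_t(S)\subset Q_m(z)\big)\ge\rho_{inv}(Q_{m+1}(z))-2^{m+1}ne^{-\gamma t}.\]
The right side is positive for some $t=t_0$. By the flow property, $c:=\P(\tau(S,F_z)\le t_0+1)>0$. Restarting the flow at the multiples of $t_0+1$ gives $\P(\tau(S,F_z)>j(t_0+1))\le(1-c)^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coal}]
If $\beta<\beta_c$, choose $v_k$ with $\delta(v_k)<2$ and set $T=\tau(S,\{v_k\})$. Proposition \ref{prop:faces}(iii) and the flow property give (i).

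For (ii), note that $T_{x,y}>0$. By Proposition \ref{prop:faces}(i), it suffices to show that the meeting point is a vertex.

\emph{Step 1: ordered pairs.} Let $x\le y$, and put $Z=\Lambda(y)-\Lambda(x)\ge0$. Suppose that $T=T_{x,y}<\infty$ and that $z=\Lambda_T(x)$ has a cluster $I$. Both solutions stay in $U_z$ during some interval $[s,T]$ with $s<T$. On this interval, set
\[A=\Pi_I(\Lambda(y))-\Pi_I(\Lambda(x))\ge\sum_{i\in I}Z^i\ge0.\]
The Brownian terms cancel in $A$, and Lemma \ref{lem:loc}(c) gives
\[\dot A\ge-CA+c\sum_{j\notin I}Z^j .\]
Thus $e^{Ct}A_t$ is nonnegative, nondecreasing, and zero at $T$. So $A=0$ on $[s,T]$, and the inequality then forces $Z=0$ on $[s,T]$. This contradicts the definition of $T$.

\emph{Step 2: almost every pair.} Let $\rho_y$ be the first time $\Lambda(y)$ is at a vertex, and let $E(x,y)=\{T_{x,y}<\rho_y\}$. Take $y\le y'$ with $y\ne y'$. Solutions stay together once they have met. Hence on $E(x,y)\cap E(x,y')$,
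\[T_{y,y'}\le T_{x,y}\vee T_{x,y'}<\rho_y\vee\rho_{y'}.\]
But Step 1 gives $\rho_y\vee\rho_{y'}\le T_{y,y'}$. So $E(x,y)$ and $E(x,y')$ are almost surely disjoint. On a line parallel to $(1,\dots,1)$, at most countably many $y$ can therefore have $\P(E(x,y))>0$. By Fubini's theorem, $\P(E(x,y))=0$ for almost every $(x,y)$.

\emph{Step 3: every pair.} Assume that \eqref{E} fails, and let $\mathcal O=\{(x,y)\in D^2:x\ne y\}$. Suppose that the solutions from $x\ne y$ meet at a finite time $T$, at a point that is not a vertex. The times before $T$ at which the pair lies in $\mathcal O$ form a dense open set. So there are rationals $r<s<T$ such that the pair stays in $\mathcal O$ during $[r,s]$ and $\Lambda(y)$ avoids the vertices during $[s,T]$. Then the event $E(\Lambda_s(x),\Lambda_s(y))$ occurs for the flow restarted at time $s$.

By Lemma \ref{lem:dens}(a) below and the Markov property at $r$, the pair at time $s$ has an absolutely continuous law on the event that it stays in $\mathcal O$ during $[r,s]$. By Step 2 and the Markov property at $s$, the scenario has probability zero for each $(r,s)$.
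\end{proof}

\begin{proof}[Proof of Remark \ref{rem:E}]
In case \eqref{E} we have $g=0$. Let $z=(\frac12,\frac12)$, so that $\delta(z)=1+\beta<2$. In $U_z$, the sum $w=\phi^1+\phi^2$ solves the autonomous equation $dw=dB^1+dB^2+\beta\cot w\,dt$. Take distinct $x,y\in Q_m(z)$ with the same value of $w$. For large $m$, the proof of Proposition \ref{prop:faces}(ii) shows that with positive probability both solutions have $\phi^1=\phi^2$ at a common time before leaving $U_z$. They still have the same $w$, so they coincide at that time.
\end{proof}

\begin{lemma}\label{lem:dens}
Assume that \eqref{E} fails, and let $t>0$.
\begin{enumerate}
\item[(a)] For $(x,y)\in\mathcal O$, the law of $(\Lambda_t(x),\Lambda_t(y))$, restricted to the event that the pair stays in $\mathcal O$ up to time $t$, is absolutely continuous.
\item[(b)] For $x\in D$, the law of $(\Lambda_t(x),\nabla\Lambda_t(x))$, restricted to the event that $\Lambda(x)$ stays in $D$ up to time $t$, is absolutely continuous on $\R^n\times\R^{n\times n}$.
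\end{enumerate}
\end{lemma}

\begin{proof}
We check the hypothesis of Theorem \ref{A:hor} in angular coordinates. With $\mathcal R=\{e_j\pm e_i:i<j\}$, formula \eqref{b} reads
\[b(\phi)=\sum_ig(\phi^i)e_i+\frac\beta2\sum_{\alpha\in\mathcal R}\cot(\alpha\cdot\phi)\,\alpha .\]
This function is meromorphic, and poles along non-parallel hyperplanes cannot cancel. We use the following fact twice.
\begin{quote}
$(*)$ Let $\Gamma$ be a symmetric matrix with $\alpha^T\Gamma\alpha=0$ for all $\alpha\in\mathcal R$. If $g\not\equiv0$, assume also that the diagonal of $\Gamma$ is zero. Then $\Gamma=0$.
\end{quote}
Indeed, the first condition gives $\Gamma_{ij}=0$ and $\Gamma_{ii}+\Gamma_{jj}=0$ for $i\ne j$. This suffices if $n\ge3$. If $n=2$, then $g\not\equiv0$ because \eqref{E} fails.

(a) Write the angles of the two solutions as $\phi$ and $\phi+h$, where $h\ne0$ and $|h^i|<\pi/2$. The vector fields are
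\[X_i=\partial_{\phi^i},\qquad X_0=b(\phi)\cdot\nabla_\phi+(b(\phi+h)-b(\phi))\cdot\nabla_h.\]
Bracketing with $X_i$ differentiates the coefficients in $\phi^i$. If the brackets do not span at some point, there is $v\ne0$ such that all derivatives of positive order of
\[\phi\mapsto v\cdot(b(\phi+h)-b(\phi))\]
vanish there. This meromorphic function is then constant.

Since $|\alpha\cdot h|<\pi$, the absence of a pole on $\{\alpha\cdot\phi=0\}$ gives $(\alpha\cdot v)(\alpha\cdot h)=0$ for all $\alpha\in\mathcal R$. If $g\not\equiv0$, then $g$ has poles, all of them in $\frac\pi2\mathbb Z$, and we likewise get $v^ih^i=0$ for all $i$. By $(*)$, $vh^T+hv^T=0$. This is impossible for nonzero $v$ and $h$.

(b) Consider the diffusion $(\phi,V)$ given by \eqref{V}, with $V$ invertible. For a matrix-valued function $A(\phi)$, let $L_A$ be the vector field with zero $\phi$-component and $V$-component $A(\phi)V$. Here $X_i=\partial_{\phi^i}$ and $X_0=b\cdot\nabla_\phi+L_{\nabla b}$.

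The module over smooth functions generated by the Lie algebra in Theorem \ref{A:hor} has the same pointwise span as that algebra, and is closed under brackets. It contains the $X_i$. Hence it contains $L_A$ for every partial derivative $A$ of $\nabla b$ of positive order. It also contains the brackets $[L_A,L_{A'}]=L_{A'A-AA'}$.

At each point, these matrices $A$ span the symmetric matrices. To see this, let a symmetric $\Gamma$ be orthogonal to all of them. Then
\[\operatorname{tr}(\Gamma\nabla b)=\sum_i\Gamma_{ii}\,g'(\phi^i)-\frac\beta2\sum_{\alpha\in\mathcal R}\frac{\alpha^T\Gamma\alpha}{\sin^2(\alpha\cdot\phi)}\]
is constant, so it has no poles, and $\Gamma=0$ by $(*)$. Commutators of symmetric matrices span the antisymmetric ones. Since $V$ is invertible, all directions are spanned.
\end{proof}

\section{Proof of Theorems \ref{thm:rank} and \ref{thm:dim}}

The proofs use three lemmas, stated and proved at the end of the section. Lemma \ref{lem:short} bounds the rank from below over a short time. Lemma \ref{lem:holder} shows that the flow does not raise the dimension of a measure. Lemma \ref{lem:rankdim} converts rank into dimension.

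Let $S_d=\{z\in S:N(z)\le d\}$. This is the union of the faces of dimension at most $d$, so it is closed.

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We first take a random starting point $\xi$ with law $\rho_{inv}$, independent of $\B$, and put $\xi_s=\Lambda_s(\xi)$. For each $s$, the point $\xi_s$ has a density and is independent of the flow restarted at $s$. By Theorem \ref{A:diff}, the matrix
\[M_{s,u}=\nabla\Lambda_{s,u}(\xi_s)\]
exists almost surely for each $s<u$. Its entries are nonnegative. By the chain rule, $M_{r,u}=M_{s,u}M_{r,s}$ for $r<s<u$.

\emph{Step 1: losses of rank do not add up.} We claim that for fixed $r<s<u$, almost surely,
\begin{equation}\label{min}
\rk M_{r,u}=\min(\rk M_{r,s},\rk M_{s,u}).
\end{equation}
Since $\xi_s\in D$ almost surely, it suffices to work, for each rational $s'\in(s,u)$, on the event that the path stays in $D$ during $[s,s']$. There $M_{s,s'}$ is invertible, so $\rk M_{s,u}=\rk M_{s',u}$. Moreover,
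\[M_{r,u}=\nabla\Lambda_{s',u}(\xi_{s'})\,M_{s,s'}\,M_{r,s}.\]
For fixed matrices $A$ and $A'$, the identity
\begin{equation}\label{gen}
\rk(AMA')=\min(\rk A,\rk A')
\end{equation}
holds for all $M$ outside the zero set of a nonzero polynomial.

Suppose that \eqref{E} fails. Condition on the past at time $s$ and on the increments of $\B$ after $s'$. This fixes $M_{r,s}$ and the function $\nabla\Lambda_{s',u}$. By Lemma \ref{lem:dens}(b), the pair $(\xi_{s'},M_{s,s'})$ still has an absolutely continuous law on our event. So \eqref{min} follows from \eqref{gen} and Fubini's theorem.

In case \eqref{E} we have $n=2$. For invertible $M$, \eqref{gen} can then fail only if $A$ and $A'$ have rank one and $AMA'=0$. This cannot happen here: $A$ and $A'$ have nonnegative entries, and $M_{s,s'}$ has positive entries.

\emph{Step 2: lower bound.} Let $d\ge1$ and let $\mathcal K$ be a compact subset of $\{N\ge d\}$. Cover $\mathcal K$ by finitely many sets $U_z$ with $z\in\mathcal K$. Cut $[0,t]$ into $m$ intervals of length $h=t/m$. Call an interval $[s,s+h]$ bad if the path stays in one of these sets $U_z$ during it and $\rk M_{s,s+h}<d$. By Lemma \ref{lem:short}, the probability that some interval is bad is $O(mh^2)$, which tends to zero.

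Suppose the path stays in $\mathcal K$ up to time $t$. By uniform continuity, for all large $m$ each piece of the path lies in one of the sets $U_z$. If no interval is bad, \eqref{min} then gives $\rk M_{0,t}\ge d$. Thus $\rk M_{0,t}\ge d$ almost surely on the event that the path stays in $\mathcal K$. The relatively open set $\{N\ge d\}$ is exhausted by a sequence of compact sets. Hence
\[\rk M_{0,t}\ge\min_{s\le t}N(\xi_s).\]

\emph{Step 3: upper bound.} Fix $d<n$ and a countable base $\mathcal B$ of the topology of $S$. For $O\in\mathcal B$, apply Lemma \ref{lem:holder} at the time $\tau=\tau(O,S_d)\wedge t$, to the image under $\Lambda_\tau$ of Lebesgue measure on $O$. On $\{\tau(O,S_d)\le t\}$, it shows that $\Lambda_t$ maps a subset of $O$ of full measure into a set of dimension at most $d$. By Lemma \ref{lem:rankdim}, $\rk\nabla\Lambda_t\le d$ almost everywhere on $O$. Since $\xi$ has a density and is independent of $\B$, we conclude that almost surely
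\begin{equation}\label{up}
\xi\in O\ \text{ and }\ \tau(O,S_d)\le t\ \text{ for some }O\in\mathcal B\quad\Longrightarrow\quad\rk M_{0,t}\le d .
\end{equation}

Let $\rho$ be the first time $\xi_s\in S_d$. Almost surely $\rho\notin\{0,t\}$, because $\xi$ and $\xi_t$ lie in $D$. On $\{\rho<t\}$, the point $z=\xi_\rho$ satisfies $F_z\subset S_d$, and $\delta(z)<2$ by Proposition \ref{prop:faces}(i). The flow restarted at $\rho$ is independent of $(\rho,z)$. By Proposition \ref{prop:faces}(ii), it maps some neighbourhood $O'\in\mathcal B$ of $z$ into $S_d$ before time $t$.

The point $\xi$ is almost surely regular, so $\Lambda_\rho$ is continuous at $\xi$. Hence $\Lambda_\rho(O)\subset O'$ for some $O\in\mathcal B$ containing $\xi$. Then $\tau(O,S_d)\le t$, and \eqref{up} applies. This proves that $\rk M_{0,t}\le\min_{s\le t}N(\xi_s)$.

\emph{Step 4: every starting point.} For each $t$, we have proved the theorem for almost every $x$. Now fix $x\in D$ and a rational $s\in(0,t)$. Work on the event that $\Lambda(x)$ stays in $D$ up to time $s$. There $\Lambda_s$ is a local diffeomorphism at $x$, and $\Lambda_s(x)$ has an absolutely continuous law by ellipticity. Applying the result to $\Lambda_{s,t}$ at $\Lambda_s(x)$ proves the theorem on this event. The union of these events over $s$ has probability one.
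\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Choose $z$ with $\delta(z)<2$ and $N(z)=d_*$, and let $T=\tau(S,F_z)$. Proposition \ref{prop:faces}(iii) gives the first assertion. The measure $\mu_T$ is carried by $F_z$. By Lemma \ref{lem:holder}, every $\mu_t$ with $t\ge T$ is carried by a set of dimension at most $d_*$. Any set is contained in a Borel set of the same dimension. So it only remains to prove (i).

Write $\underline\dim\,\nu=\inf\{\dim A:A\text{ Borel},\ \nu(A)>0\}$. Fix $t>0$. By Theorem \ref{thm:rank}, Proposition \ref{prop:faces}(i) and Fubini's theorem, almost surely $\rk\nabla\Lambda_t\ge d_*$ almost everywhere. Lemma \ref{lem:rankdim} then gives $\underline\dim\,\mu_t\ge d_*$. Thus (i) holds almost surely at all integer times.

We now rule out exceptional times. Almost surely, $\mu$-almost every point is regular, and the trajectory of a regular point is continuous. So $t\mapsto\mu_t$ is adapted and weakly continuous. By Lemma \ref{A:dim}, the set $\{(t,\omega):\underline\dim\,\mu_t<d_*\}$ is optional.

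Suppose that (i) fails with positive probability. The optional section theorem \cite[IV.84]{DM} provides a stopping time $\tau$, finite with positive probability, such that $\underline\dim\,\mu_\tau<d_*$ on $\{\tau<\infty\}$. Choose an integer $t$ with $\P(\tau\le t)>0$. On $\{\tau\le t\}$, Lemma \ref{lem:holder} at time $\tau\wedge t$ gives $\underline\dim\,\mu_t\le\underline\dim\,\mu_\tau<d_*$. This contradicts the result at integer times.
\end{proof}

\begin{lemma}\label{lem:short}
For each $z\in S$ there is a constant $C$ such that, for all $x\in U_z\cap D$ and $h>0$,
\[\P\big(\Lambda_s(x)\in U_z\text{ for all }s\le h,\ \ \nabla\Lambda_h(x)\text{ exists and has rank}<N(z)\big)\le Ch^2 .\]
\end{lemma}

\begin{proof}
We may assume that $h\le1$ and $d=N(z)\ge1$. Let $I_1,\dots,I_d$ be the clusters of $z$, and let $\Pi=(\Pi_{I_1},\dots,\Pi_{I_d})$. Fix $r\le d$ and an index $i_r\in I_r$. For small $\epsilon>0$, let $x_\epsilon\in U_z\cap D$ be obtained from $x$ by adding $\epsilon$ to the angle $\phi^{i_r}$. Put
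\[Z=\Lambda(x_\epsilon)-\Lambda(x)\ge0,\qquad Z^\partial=\sum_{i\le k}Z^i+\sum_{i>n-l}Z^i,\qquad \Delta=\Pi(\Lambda(x_\epsilon))-\Pi(\Lambda(x)).\]
Let $\rho$ be the first time one of the two solutions leaves $U_z$.

By \eqref{contr}, $\E|Z_s|\le\epsilon$. We have $Z^\partial_0=0$, and by Lemma \ref{lem:loc}(a) the drift of $Z^\partial$ is at most $C|Z|$ before $\rho$. Hence $\E Z^\partial_{s\wedge\rho}\le C\epsilon s$. Therefore
\[\chi_\epsilon=\frac1\epsilon\int_0^{h\wedge\rho}Z^\partial_s\,ds\qquad\text{satisfies}\qquad\E\chi_\epsilon\le Ch^2 .\]
Before $\rho$ we have $|Z|\le|\Delta|+Z^\partial$, so Lemma \ref{lem:loc}(c) gives $|\dot\Delta|\le C(|\Delta|+Z^\partial)$. Since $\Delta_0=\epsilon e_r$, Gronwall's lemma yields
\[|\Delta_h-\epsilon e_r|\le C\epsilon(h+\chi_\epsilon)\qquad\text{on }\{\rho>h\}.\]

Let $\epsilon=2^{-m}\to0$, and set $\chi^r=\liminf\chi_\epsilon$. By Fatou's lemma, $\E\chi^r\le Ch^2$. The point $x$ is almost surely regular. So if $\Lambda(x)$ stays in $U_z$ up to time $h$, then $\rho>h$ for all large $m$. If in addition $\nabla\Lambda_h(x)$ exists, we obtain
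\[\big|\nabla\Pi(\Lambda_h(x))\,\nabla\Lambda_h(x)\,w_r-e_r\big|\le C(h+\chi^r),\qquad w_r=\sin(2\phi^{i_r})\,e_{i_r}.\]
When these $d$ bounds are all less than $1$, the $d$ vectors $\nabla\Pi\,\nabla\Lambda_h(x)\,w_r$ are linearly independent, and the rank is at least $d$. For small $h$, Markov's inequality shows that this fails with probability $O(h^2)$. Enlarging $C$ covers the other values of $h$.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $\tau$ be a finite stopping time and $\nu$ an $\mathcal F_\tau$-measurable random finite measure on $S$. Almost surely, there is a Borel set $\mathcal E$ of full $\nu$-measure such that
\[\dim\Lambda_{\tau,\tau+t}(A\cap\mathcal E)\le\dim A\qquad\text{for all }t\ge0\text{ and }A\subset S .\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of regular points of the flow restarted at $\tau$. That flow is independent of $\nu$, so $\mathcal E$ has full measure by Fubini's theorem. Let $\mathcal E_j$ be the set of points for which the inequality in \eqref{reg} holds for all $m\ge j$. On $\mathcal E_j$, every map $\Lambda_{\tau,\tau+t}$ is H\"older of every exponent less than $1$, so it does not raise dimension. Finally, $\mathcal E=\bigcup_j\mathcal E_j$.
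\end{proof}

\begin{lemma}\label{lem:rankdim}
Let $f:S\to\R^n$ be Borel, and let $A\subset D$ be a Borel set of positive Lebesgue measure. If $f$ is differentiable with $\rk\nabla f\ge d$ at every point of $A$, then $\dim f(A)\ge d$.
\end{lemma}

\begin{proof}
After shrinking $A$, we may assume that the same $d$ columns of $\nabla f$ are independent at every point of $A$. By Fubini's theorem, some plane $P$ parallel to these $d$ coordinate directions meets $A$ in a set of positive $d$-dimensional measure. For each $x\in A\cap P$ there is an integer $j$ such that $|f(y)-f(x)|\ge|y-x|/j$ for all $y\in P\cap S$ with $|y-x|\le1/j$. So $A\cap P$ is a countable union of sets on which $f$ has a Lipschitz inverse. One of them has dimension $d$.
\end{proof}

\section{Appendix}

We collect here the results quoted in the proofs. The first is \cite[Proposition 2.6]{K}.

\begin{theorem}\label{A:stat}
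Let $\rho_{inv}$ be the probability measure on $D$ with density proportional to
\[\prod_i(x^i)^{\beta(p-n+1)/2-1}(1-x^i)^{\beta(q-n+1)/2-1}\prod_{i<j}(x^j-x^i)^\beta .\]
If $\xi$ has law $\rho_{inv}$ and is independent of $\B$, then \eqref{J} has a strong solution started from $\xi$, and its law is $\rho_{inv}$ at every time.
\end{theorem}

The second combines Tanaka's formula with \cite[Chapter IX, Lemma 3.3]{RY}.

\begin{lemma}\label{A:lt}
Let $Z$ be a continuous semimartingale with $\int_0^t\1_{\{Z>0\}}Z^{-1}d\langle Z\rangle<\infty$ almost surely for all $t$. Then $dZ^+=\1_{\{Z>0\}}dZ$. If moreover $Z\ge0$, then $\1_{\{Z=0\}}dZ=0$.
\end{lemma}

We use the Ikeda--Watanabe comparison theorem \cite[Theorem V.43.1]{RW} in the following form.

\begin{theorem}\label{A:comp}
Let $a,C\ge0$ and let $W$ be a Brownian motion. Suppose that, up to a stopping time, $Y\ge0$ satisfies $dY=2\sqrt Y\,dW+a_t\,dt$ with $a_t\le a+CY_t$. If $d\bar Y=2\sqrt{\bar Y}\,dW+(a+C\bar Y)\,dt$ and $\bar Y_0\ge Y_0$, then $Y\le\bar Y$ up to that time.
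\end{theorem}

The next statement is H\"ormander's theorem \cite{H} applied to the forward equation; see \cite{IK}.

\begin{theorem}\label{A:hor}
Let $X_0,\dots,X_n$ be smooth vector fields on an open subset $\Omega$ of a Euclidean space. Consider the smallest Lie algebra containing $X_1,\dots,X_n$ and stable under bracketing with $X_0$. If it spans the whole space at every point of $\Omega$, then the diffusion generated by $X_0+\frac12\sum_{i\ge1}X_i^2$, killed on leaving $\Omega$, has an absolutely continuous law at every positive time.
\end{theorem}

Differentiability of the flow comes from the following theorem \cite{CC}.

\begin{theorem}\label{A:diff}
A real function on an open subset of $\R^n$ that is nondecreasing for the coordinatewise order is Fr\'echet differentiable almost everywhere.
\end{theorem}

The last formula can be found in \cite[Chapter 10]{F}. The measurability follows from it.

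\begin{lemma}\label{A:dim}
For a probability measure $\nu$ on $S$, $\underline\dim\,\nu$ is the $\nu$-essential infimum of
\[x\mapsto\liminf_{m\to\infty}\frac{\log\nu(Q_m(x))}{\log2^{-m}}.\]
In particular, $\nu\mapsto\underline\dim\,\nu$ is Borel for the weak topology.
\end{lemma}

\begin{thebibliography}{AHM}
\bibitem[AWY]{AWY} E. A\"id\'ekon, C. Wang and Y. Yu, \emph{Meeting of squared Bessel flow lines and application to the skew Brownian motion}, arXiv:2411.04773.
\bibitem[AHM]{AHM} S. Andraus, N. Hufnagel and J. Ma{\l}ecki, \emph{Collision types and times in interacting particle systems}, arXiv:2509.24790.
\bibitem[BC]{BC} K. Burdzy and Z.-Q. Chen, \emph{Coalescence of synchronous couplings}, Probab. Theory Related Fields 123 (2002), 553--578.
\bibitem[CL1]{CL1} E. C\'epa and D. L\'epingle, \emph{Diffusing particles with electrostatic repulsion}, Probab. Theory Related Fields 107 (1997), 429--449.
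\bibitem[CL2]{CL2} E. C\'epa and D. L\'epingle, \emph{No multiple collisions for mutually repelling Brownian particles}, S\'eminaire de Probabilit\'es XL, Springer, 2007.
\bibitem[CC]{CC} Y. Chabrillac and J.-P. Crouzeix, \emph{Continuity and differentiability properties of monotone real functions of several real variables}, Math. Programming Stud. 30 (1987), 1--16.
\bibitem[CA]{CA} S. Chan-Ashing, \emph{On the cutoff phenomenon for Dyson--Jacobi processes}, arXiv:2601.20390.
\bibitem[CLJ]{CLJ} M. Cranston and Y. Le Jan, \emph{Noncoalescence for the Skorohod equation in a convex domain of $\R^2$}, Probab. Theory Related Fields 87 (1990), 241--252.
\bibitem[DM]{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential}, North-Holland, 1978.
\bibitem[D]{D} N. Demni, \emph{Beta Jacobi processes}, arXiv:0901.0324.
\bibitem[F]{F} K. Falconer, \emph{Techniques in Fractal Geometry}, Wiley, 1997.
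\bibitem[GM]{GM} P. Graczyk and J. Ma{\l}ecki, \emph{Strong solutions of non-colliding particle systems}, Electron. J. Probab. 19 (2014).
\bibitem[H]{H} L. H\"ormander, \emph{Hypoelliptic second order differential equations}, Acta Math. 119 (1967), 147--171.
\bibitem[IK]{IK} K. Ichihara and H. Kunita, \emph{A classification of the second order degenerate elliptic operators and its probabilistic characterization}, Z. Wahrsch. Verw. Gebiete 30 (1974), 235--254.
\bibitem[JK]{JK} B. Jourdain and E. Kahn, \emph{Strong solutions to a beta-Wishart particle system}, J. Theoret. Probab. 35 (2022).
\bibitem[K]{K} E. Kahn, \emph{Strong solutions to beta-Jacobi processes}, arXiv:2104.10142.
\bibitem[LMS]{LMS} J. Lenczewska, J. Ma{\l}ecki and S. So{\l}tysiak, \emph{Squared Bessel particle systems with weak repulsion}, arXiv:2611.18356.
\bibitem[LR]{LR} D. Lipshutz and K. Ramanan, \emph{Pathwise differentiability of reflected diffusions in convex polyhedral domains}, arXiv:1705.02278.
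\bibitem[M]{M} J. Ma{\l}ecki, \emph{Generalized Bessel--Dunkl diffusions}, arXiv:2605.23529.
\bibitem[P]{P} A. Pilipenko, \emph{Stochastic flows with reflection}, arXiv:0810.4644.
\bibitem[PW]{PW} J. Propp and D. Wilson, \emph{Exact sampling with coupled Markov chains and applications to statistical mechanics}, Random Structures Algorithms 9 (1996), 223--252.
\bibitem[RY]{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem[RW]{RW} L. C. G. Rogers and D. Williams, \emph{Diffusions, Markov Processes, and Martingales}, vol. 2, Cambridge University Press, 2000.
\bibitem[Y]{Y} Y. Yu, \emph{Continuous stochastic flows driven by white noise and their duals}, arXiv:2606.12143.
\end{thebibliography}

\end{document}
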